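\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\Exp{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cS}{{\cal S}}
\newcommand{\I}{{\bf I}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Telling cause from effect\\ under arbitrary symmetry groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The trace method for causal inference rests on the fact that normalized traces are almost multiplicative when the covariance matrix of the cause is rotated by a random element of $O(n)$. We replace $O(n)$ with an arbitrary compact connected subgroup and determine the worst-case deviation at every confidence level, up to universal constants. The answer is given by Weyl's dimension formula. For a semisimple group whose simple factors have rank at least $r$, the failure probability is at most $3\exp(-r\epsilon^2/450)$, however the group acts. For all compact groups, finite ones included, we determine the order of the worst-case variance. This yields a necessary and sufficient condition on an irreducible group for the trace method to be consistent in deterministic models.
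\end{abstract}

\section{Motivation}
\label{Mot}

Conditional independence tests cannot decide between the hypotheses $X\rightarrow Y$ and $Y\rightarrow X$. If the relation is linear and Gaussian, the shape of the noise does not help either. For multi-dimensional variables, Janzing, Hoyer and Sch\"olkopf \cite{JHS} proposed to check whether the covariance matrix $C$ of the supposed cause is in generic position relative to the $m\times n$ structure matrix $A$. Write $\tau_n:={\tt tr}/n$, and $\|\cdot\|$ for the operator norm. Their main theorem states that a Haar distributed $U\in O(n)$ satisfies
\begin{equation}\label{old}
|\tau_m(AUCU^TA^T)-\tau_n(C)\tau_m(AA^T)|\leq 2\epsilon\|C\|\|AA^T\|
\end{equation}
except with probability $\exp(-\kappa(n-1)\epsilon^2)$.

The method has been extended to small samples \cite{ZJZ} and to time series \cite{SJSB}. Jambulapati, Hasson, Park and Wang \cite{JHPW} closed a gap in the proof of (\ref{old}) and obtained a bound in terms of all eigenvalues, which lowers the failure probability to $2\exp(-\kappa mn\epsilon^2)$. Further refinements follow from second order concentration of measure \cite{AW,GS}. All these bounds for the trace statistic assume a prior that is invariant under the {\it whole} orthogonal group. This assumption was already questioned in \cite{JHS}, where other groups are proposed in the form of a postulate. Besserve et al.\ \cite{BSSJ} developed the postulate into a general framework based on group averages. It is also known that the full group can be replaced with a design, that is, a distribution with the same low moments \cite{GAE,Low}. Most subgroups are far from being designs, however. To our knowledge, it has not been determined which of them make traces multiplicative, or with what probability.

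Here we answer these questions. For every compact connected $G\subset O(n)$ we define integers $d_1,d_2,\dots$, which are dimensions of representations of $G$. We show that the worst-case deviation at confidence $1-e^{-q}$, measured relative to the spread of the two spectra, is of order
\[
d_q^{-1/(2q)}\,.
\]
The constants depend neither on $n$ nor on $G$. We also extend (\ref{old}) itself to all irreducible connected semisimple groups, with an exponent that becomes $mn\epsilon^2$ for the full rotation group.

Two examples show what is at stake. First let $X$ consist of $N$ pixels with three color values each, and let $G=SO(3)\otimes SO(N)$ rotate colors and pixels separately. This group is irreducible, so the two terms on the left of (\ref{old}) agree on average. But if $A=A_1\otimes\I$ and $C=C_1\otimes\I$, their difference depends only on the rotation of the colors and does not decrease with $N$. High dimension and the correct average are therefore not enough.

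Next let $X$ be a spherical harmonic of degree $L$ in $N$ variables, and let $G=SO(N)$ rotate the sphere. The proofs in \cite{JHS,JHPW} rely on a Lipschitz constant. Here it grows without bound with $L$, since a tiny rotation can change a rapidly oscillating function completely. Nevertheless we will see that the worst-case deviation has the same order for all $L$. The reason is a version of L\'evy's Lemma in which the Lipschitz condition is replaced with the condition that the function is a matrix coefficient.

Section~\ref{Iden} proves this lemma and the main results. Section~\ref{Ex} draws the consequences for the inference algorithm and evaluates the bounds for several groups. Section~\ref{Gen} describes an extension to non-linear mechanisms.

\section{Identifiability results}
\label{Iden}

The letters $K$ and $\kappa$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. For random variables, $\|\cdot\|_p$ is the $L^p$-norm.

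Let $G$ be a closed subgroup of $O(n)$ that is not contained in $\{\pm\I\}$, and let $U$ be Haar distributed on $G$. For a positive definite $n\times n$-matrix $C$ and an $m\times n$-matrix $A$ we put $B:=A^TA$ and
\[
\delta(U):=\tau_n(BUCU^T)-\Exp\,\tau_n(BUCU^T)\,.
\]
If $G$ is irreducible on $\R^n$, every symmetric matrix commuting with $G$ is scalar, and hence
\begin{equation}\label{irr}
\tau_m(AUCU^TA^T)-\tau_n(C)\tau_m(AA^T)=\frac{n}{m}\,\delta(U)\,.
\end{equation}
We measure the spread of a spectrum by its standard deviation
\[
s(C):=\left(\tau_n(C^2)-\tau_n(C)^2\right)^{1/2}\leq\|C\|\,.
\]
Equip the symmetric matrices with the inner product $\tau_n(BC)$. Let $\cS\neq0$ be the orthogonal complement of those that commute with $G$, and let $B_0$ be the projection of $B$ onto $\cS$. The norm of $B_0$ is at most $s(B)$, the group acts on $\cS$ by conjugation, and
\[
\delta(U)=\langle B_0,UC_0U^T\rangle\,.
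\]
Every pair of unit vectors in $\cS$ arises as $(B_0,C_0)$ with $m=n$ and $s(B)=s(C)=1$, as one sees by adding multiples of $\I$.

Let $d$ be the least dimension of an irreducible constituent of the complexification $\cS_\CC$. If $G$ is connected, write $V_\lambda$ for the irreducible representation with highest weight $\lambda$, and define for integers $q\geq1$
\[
d_q:=\min\{\dim V_{q\lambda}\,:\,V_\lambda\subset\cS_\CC\}\,,\qquad \eta_q:=d_q^{-1/(2q)}\,.
\]
Thus $d_1=d$. These numbers are computed from Weyl's formula
\begin{equation}\label{Weyl}
\dim V_\lambda=\prod_{\alpha>0}\left(1+\frac{\langle\lambda,\alpha^\vee\rangle}{{\tt height}(\alpha^\vee)}\right),
\end{equation}
where $\alpha^\vee$ runs over the positive coroots. We refer to \cite{BtD} for this and other standard facts on compact groups.

For a unitary representation $V$ of a compact group, a Haar distributed element $g$ and $p\geq2$, we set
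\[
M_p(V):=\sup_{\|u\|=\|v\|=1}\|\langle u,gv\rangle\|_p\leq1\,.
\]
We will use four elementary facts.
\begin{enumerate}
\item[(F1)] $M_p(\bigoplus_iV_i)=\sup_iM_p(V_i)$. This follows from the triangle inequality and $\sum_i\|u_i\|\|v_i\|\leq1$.
\item[(F2)] Restriction to a closed subgroup $H$ does not decrease $M_p$. To see this, replace $g$ with $gh$ for an independent Haar distributed $h\in H$, and condition on $g$.
\item[(F3)] $M_p(V)^p$ is non-increasing in $p$. If $V$ is irreducible, Schur orthogonality gives $\Exp|\langle u,gv\rangle|^2=1/\dim V$ for all unit vectors $u,v$.
\item[(F4)] If the group is connected and $v\in V_\lambda$ is a highest weight unit vector, then $v^{\otimes q}$ generates a copy of $V_{q\lambda}$. Hence $\dim V_{q\lambda}\leq(\dim V_\lambda)^q$, and $\Exp|\langle v,gv\rangle|^{2q}=1/\dim V_{q\lambda}$ by (F3).
\end{enumerate}
The last identity is familiar from the theory of coherent states \cite{Sugita}. It will give the lower bound. The work lies in showing that no pair of vectors in $\cS$ does much worse.

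Call a simply connected compact simple group $H$ {\it large} if its rank $r$ is at least $9$. Then $H$ is $Spin(N)$, $SU(N)$ or $Sp(N)$ with $N\geq r$, and it acts on $\F^N$ for $\F=\R,\CC,{\mathbb H}$, respectively. Let $W$ be the complexification of the real vector space $\F^N$, so that $\dim W\leq4r$. In the usual coordinates, its non-zero weights are the $\pm e_i$, taken modulo $e_1+\dots+e_N$ for $SU(N)$. The fundamental weights have the form $e_1+\dots+e_k$, apart from one or two spin weights of $Spin(N)$. For $SU(N)$ we use this form only for $k\leq N/2$ and write the others as $-(e_{N-k+1}+\dots+e_N)$ with $k<N/2$. We give these weights the {\it degree} $k$, give the spin weights the degree $r$, and extend the degree additively to all dominant weights.

Suppose that $\ell:=\deg\lambda\leq r/2$. Each fundamental summand of $\lambda$, of degree $k$ say, is a highest weight in the $k$th exterior power of an irreducible summand of $W$. The tensor product $v_\lambda$ of the corresponding vectors generates a copy of $V_\lambda$ in $W^{\otimes\ell}$. On the other hand,
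\begin{equation}\label{new}
V_\lambda\hbox{ does not occur in }W^{\otimes j}\hbox{ for }j<\ell\,,
\end{equation}
because the absolute values of the coordinates of $\lambda$ sum to $\ell$. (For $SU(N)$, more than half of the coordinates vanish, so adding a multiple of $e_1+\dots+e_N$ cannot lower this sum.)

Regard $v_\lambda$ as an element of the symmetric algebra of $W^{\oplus\ell}$. Its $q$th power is a non-zero highest weight vector of weight $q\lambda$ in $({\rm Sym}^qW)^{\otimes\ell}$. Since $\dim{\rm Sym}^qW\leq(e(4r+q)/q)^q$, we obtain
\begin{equation}\label{dim}
(\dim V_{q\lambda})^{-1/(2q)}\geq\left(\frac{\min(1,q/r)}{5e}\right)^{\ell/2}.
\end{equation}

The next two lemmas follow a strategy of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}: low degrees are treated by comparison with a Gaussian matrix, and high degrees by their large dimension, as in Gowers' work on quasirandom groups \cite{Gowers}. The sharp form of the estimates in \cite{EKLM} concerns sets of measure at least $\exp(-\kappa\sqrt r)$, whereas we need to reach $\exp(-\kappa r)$. For this we use the polar decomposition, which Marcus and Pisier \cite{MP} used in degree one, and control all of its tensor powers by Jensen's inequality.

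\begin{Lemma}[matrix coefficients of low degree]${}$\\ \label{Low}
Let $H_1,\dots,H_t$ be large groups of ranks $r_j$, and let $\lambda_j$ be dominant weights of degrees $1\leq\ell_j\leq r_j/2$. For $p\geq2$, the representation $V=\bigotimes_jV_{\lambda_j}$ of $\prod_jH_j$ satisfies
\[
M_p(V)\leq\prod_{j=1}^t\left(\frac{41\,p\,\ell_j}{r_j}\right)^{\ell_j/2}.
\]
\end{Lemma}

\noindent
Proof: We begin with $t=1$ and drop the index. Let $\beta:=\dim_\R\F$, and view $N\times N$-matrices over $\F$ as real matrices of size $\beta N$. Choose a real basis $(E_a)$ of this space that is orthonormal for the Frobenius inner product. With independent standard Gaussians $z_a$, set
\[
Z:=N^{-1/2}\sum_az_aE_a\,.
\]
In the polar decomposition $Z=QS$, the factor $Q$ is Haar distributed on $O(N)$, $U(N)$ or $Sp(N)$ and independent of the positive definite factor $S$.

The symmetric matrix $\Exp\log S$ commutes with this group and therefore equals $c\,\I$ for some $c\in\R$. By Gram--Schmidt orthogonalization over $\F$, the real determinant of $S$ is distributed as $\prod_{i=1}^N(\chi^2_{\beta i}/(\beta N))^{\beta/2}$. Concavity of the logarithm gives $\Exp\log(\chi^2_k/k)\geq\Exp\log\chi_1^2>-2$. Hence
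\[
c\geq\frac{1}{2N}\sum_{i=1}^N\left(-2+\log\frac iN\right)\geq-\frac32\,.
\]
Put $R:=\Exp S^{\otimes\ell}$. The matrix $\log(S^{\otimes\ell})$ is the sum of $\ell$ copies of $\log S$, one on each tensor factor. For every unit vector $w$, Jensen's inequality thus yields
\[
\langle w,Rw\rangle\geq\exp\Exp\langle w,\log(S^{\otimes\ell})w\rangle=e^{c\ell}\,.
\]
Therefore $\|R^{-1}\|\leq e^{3\ell/2}$.

Given unit vectors $u,v\in V_\lambda\subset W^{\otimes\ell}$, define
\[
F(Z):=\langle u,Z^{\otimes\ell}R^{-1}v\rangle\,,\qquad\hbox{so that}\qquad\Exp(F\,|\,Q)=\langle u,Q^{\otimes\ell}v\rangle\,.
\]
Left multiplication of $Z$ by $H$ preserves its law. The translates of $F$ span a quotient of $\overline{V_\lambda}$, whereas polynomials of degree less than $\ell$ only contain constituents of $\overline{W^{\otimes j}}$ with $j<\ell$. By (\ref{new}), $F$ is orthogonal to all these polynomials, so it lies in the $\ell$th Wiener chaos. We can write
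\[
F=N^{-\ell/2}\sum_{a_1,\dots,a_\ell}\langle u,(E_{a_1}\otimes\dots\otimes E_{a_\ell})R^{-1}v\rangle\,z_{a_1}\cdots z_{a_\ell}\,.
\]
By Bessel's inequality, the squared moduli of the inner products sum to at most $e^{3\ell}$. Since $F$ equals its projection onto the $\ell$th chaos, we may replace the monomials with their Wick products, which gives $\|F\|_2^2\leq\ell!\,e^{3\ell}N^{-\ell}$. On this chaos, hypercontractivity states that $\|F\|_p\leq(p-1)^{\ell/2}\|F\|_2$ \cite{Janson}. Conditional expectation contracts $L^p$, and so
\[
\|\langle u,Q^{\otimes\ell}v\rangle\|_p\leq(e^3p\ell/N)^{\ell/2}\,.
\]
Passing from $O(N)$ to $SO(N)$ at most doubles the $p$th moment. Passing from $U(N)$ to $SU(N)$ leaves it unchanged, because the center of $U(N)$ acts on $v_\lambda$, and hence on $V_\lambda$, by scalars. As $2e^3<41$, this proves the case $t=1$.

For general $t$, take independent matrices $Z_j$ and use $\bigotimes_jZ_j^{\otimes\ell_j}$ and $R=\bigotimes_jR_j$ in the definition of $F$. The argument above, applied with the other matrices fixed, shows that $F$ lies in the $\ell_j$th chaos of $Z_j$ for each $j$. Hence $\|F\|_2^2\leq\prod_j\ell_j!\,e^{3\ell_j}N_j^{-\ell_j}$, and the remaining steps are the same.
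$\Box$

\medskip
We can now remove the restriction on the degree.

\begin{Lemma}[L\'evy's Lemma for all representations]${}$\\ \label{Lev}
(a) If $H$ is large of rank $r$ and $\deg\lambda\geq k\geq1$, then for all $p\geq2$
\[
M_p(V_\lambda)\leq(82\,kp/r)^{k/2}\,.
\]
(b) Let $V$ be a unitary representation, without non-zero invariant vectors, of a compact connected semisimple group whose simple factors have rank at least $r$. Then all unit vectors $u,v\in V$ satisfy
\[
\Prob\left(|\langle u,gv\rangle|\geq\epsilon\right)\leq3\exp(-r\epsilon^2/450)\,.
\]
\end{Lemma}

\noindent
Proof: (a) Put $\ell:=\deg\lambda$ and $h:=kp/2\geq1$. We have to show that $M_p(V_\lambda)^p\leq(164h/r)^h$, and may assume $164h<r$.

If $\ell\leq h$, then $p':=2h/\ell$ lies in $[2,p]$. By (F3) and Lemma~\ref{Low},
\[
M_p(V_\lambda)^p\leq M_{p'}(V_\lambda)^{p'}\leq(82h/r)^h\,.
\]

If $\ell>h$, it suffices by (F3) to prove $\dim V_\lambda\geq(r/(164h))^h$. Write $\lambda$ as a sum of fundamental weights. By (\ref{Weyl}), deleting summands does not increase the dimension. If all summands have degree at most $h$, some partial sum $\mu$ has degree in $(h,2h]$, and Lemma~\ref{Low} with $p=2$ gives
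\[
1/\dim V_\mu\leq(164h/r)^{\deg\mu}\leq(164h/r)^h\,.
\]
Otherwise some summand has degree $j\geq i:=\lceil h\rceil$. Its orbit under the Weyl group has $\binom{r+1}{j}$ elements for $SU(r+1)$, where $j\leq(r+1)/2$. It has at least $2^{r-1}$ elements for a spin weight, and $2^j\binom rj\geq\binom ji\binom rj$ elements in all other cases. Each of these numbers is at least $\binom ri\geq(r/i)^i\geq(r/(2h))^h$, and the size of the orbit is a lower bound for the dimension.

(b) Every irreducible constituent of $V$ is non-trivial on some simple factor, and restricts to a multiple of one irreducible representation of that factor. By (F1), (F2) and (a), we have $M_p(V)\leq(82p/r)^{1/2}$. For $r\leq8$ this bound is trivial. Now apply Markov's inequality with $p=r\epsilon^2/225$, noting that $82/225<1/e$. If this $p$ is less than $2$, the claimed bound exceeds $1$.
$\Box$

\medskip
So far we have not used that $\cS$ consists of matrices. This fact forces $\cS$ to contain constituents of low degree. A connected $G$ has a finite cover
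\[
G_0\times H_1\times\dots\times H_t\,,
\]
where the $H_j$ are large, of ranks $r_j$, and $G_0$ is the product of a torus and of simple groups of rank at most $8$. Accordingly we write highest weights as $\lambda=(\lambda_0,\lambda_1,\dots,\lambda_t)$.

\begin{Lemma}[small constituents always occur]${}$\\ \label{Small}
(a) For each $j\geq1$, the space $\cS_\CC$ has a constituent that has degree at most $4$ for $H_j$ and is trivial on all other factors. In particular,
\begin{equation}\label{four}
\eta_q\geq\kappa\min(1,q/r_j)^2\,.
\end{equation}
(b) Either $d\leq248^2$, or every irreducible constituent of $\cS_\CC$ under $G_0$ has dimension at most $64$.
\end{Lemma}

\noindent
Proof: The Lie algebra of $G$ consists of antisymmetric matrices. For two of its ideals $\mathfrak a,\mathfrak b$, let $\cS(\mathfrak a,\mathfrak b)$ be the span of all $(\xi\zeta+\zeta\xi)_0$ with $\xi\in\mathfrak a$ and $\zeta\in\mathfrak b$. This is an invariant subspace of $\cS$ and a quotient of $\mathfrak a\otimes\mathfrak b$. Decompose $\R^n$ into irreducible $G$-subspaces $L_i$.

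Suppose $\cS(\mathfrak a,\mathfrak a)=0$. Then each $\xi\zeta+\zeta\xi$ with $\xi,\zeta\in\mathfrak a$ is symmetric, commutes with $G$ and preserves $L_i$, so it is scalar on $L_i$. We claim that the image of $\mathfrak a$ in $\mathfrak{so}(L_i)$ has rank at most one. Otherwise it contains non-zero commuting elements $\xi,\zeta$ with ${\tt tr}(\xi\zeta)=0$. Then $\xi^2$ is a non-zero scalar and $\xi\zeta=0$, which contradicts $\zeta\neq0$.

(a) The Lie algebra $\mathfrak h_j$ of $H_j$ is simple and therefore acts faithfully on some $L_i$. Thus $\cS(\mathfrak h_j,\mathfrak h_j)\neq0$. The other factors act trivially on this space. Its weights are sums of at most two roots, so they have integer coordinates whose absolute values sum to at most $4$. As $r_j\geq9$, a dominant weight of this kind has degree at most $4$. Now (\ref{four}) follows from (\ref{dim}).

(b) The Lie algebra $\mathfrak g_0$ of $G_0$ is a sum of ideals of dimension at most $248$. If $\cS(\mathfrak g_0,\mathfrak g_0)\neq0$, then $\cS(\mathfrak a,\mathfrak b)\neq0$ for two of them, possibly equal, and $d\leq248^2$. Otherwise the image of $\mathfrak g_0$ on each $L_i$ has rank at most one, hence dimension at most three, and its elements anticommute up to scalars. It therefore generates a unital associative algebra of dimension at most $8$, which contains the image of $G_0$. So every $G_0$-orbit in ${\rm Hom}(L_i,L_{i'})_\CC$ spans at most $64$ dimensions, and $\cS_\CC$ is contained in the sum of these spaces.
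$\Box$

\medskip
The three lemmas combine to give the main result.

\begin{Theorem}[multiplicativity of traces for every connected group]${}$\\ \label{Main}
Let $G$ be connected and $q\geq1$ an integer. Then
\begin{equation}\label{moments}
\frac12\,\eta_q\;\leq\;\sup_{A,C}\frac{\|\delta\|_{2q}}{s(A^TA)\,s(C)}\;\leq\;K\eta_q\,,
\end{equation}
where the supremum runs over all pairs with non-zero denominator. Moreover:
\begin{enumerate}
\item[(a)] For all $A$ and $C$ we have $|\delta(U)|\leq K\eta_q\,s(A^TA)s(C)$ with probability at least $1-e^{-q}$.
\item[(b)] For some invertible $A$ and some $C$ we have $|\delta(U)|\geq\frac14\eta_q\,s(A^TA)s(C)>0$ with probability at least $e^{-Kq}$.
\item[(c)] If $G$ is semisimple and its simple factors have rank at least $r$, then for all $A$, $C$ and $\epsilon>0$ we have $|\delta(U)|\leq\epsilon\,s(A^TA)s(C)$ with probability at least $1-3\exp(-r\epsilon^2/450)$.
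\end{enumerate}
\end{Theorem}

\noindent
Proof: We first show that every constituent $V_\lambda$ of $\cS_\CC$ satisfies
\begin{equation}\label{up}
M_{4q}(V_\lambda)\leq K\eta_q\,.
\end{equation}
By (F4) we have $\eta_q\geq d^{-1/2}$, so this is trivial if $d\leq248^2$. By Lemma~\ref{Small}(b) we may thus assume $\dim V_{\lambda_0}\leq64$. Put
\[
x_j:=\min(1,q/r_j)\,,\qquad\ell_j:=\deg\lambda_j\,,\qquad J:=\{j\geq1:\lambda_j\neq0\}\,.
\]

If some $\ell_j\geq4$, we restrict to $H_j$. Then (F1), (F2) and Lemma~\ref{Lev}(a) with $k=4$ give $M_{4q}(V_\lambda)\leq Kx_j^2$, and (\ref{up}) follows from (\ref{four}).

Now let all $\ell_j\leq3$, and consider a set $J'\subset J$ with at most four elements. We restrict to the product of those $H_j$ with $j\in J'$ for which $x_j<1$. Lemma~\ref{Low} gives
\begin{equation}\label{prod}
M_{4q}(V_\lambda)\leq K\prod_{j\in J'}x_j^{\ell_j/2}\,.
\end{equation}
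If $|J|\geq4$, we choose $|J'|=4$. The product is then at most $\max_jx_j^2$, and (\ref{four}) applies again. If $|J|\leq3$, we choose $J'=J$. By (F4) for $G_0$ and (\ref{dim}) for the other factors,
\[
\eta_q\geq(\dim V_{q\lambda})^{-1/(2q)}\geq\frac18\prod_{j\in J}\left(\frac{x_j}{5e}\right)^{\ell_j/2}\geq\kappa\prod_{j\in J}x_j^{\ell_j/2}\,.
\]
Together with (\ref{prod}), this completes the proof of (\ref{up}). By (F1),
\begin{equation}\label{up2}
\|\delta\|_{4q}\leq K\eta_q\,s(B)s(C)\,.
\end{equation}
This gives the upper bound in (\ref{moments}), and Markov's inequality gives (a).

For the lower bound, take a constituent that attains $d_q$ and a highest weight unit vector $v=v_1+iv_2$ in it, with $v_1,v_2\in\cS$. By (F4),
\[
\eta_q=\|\langle v,gv\rangle\|_{2q}\leq\sum_{a,b=1}^2\|\langle v_a,gv_b\rangle\|_{2q}\,.
\]
Since $\sum_{a,b}\|v_a\|\|v_b\|\leq2$, normalizing one of the pairs $(v_a,v_b)$ yields an invertible $A$ and a matrix $C$ with $s(B)=s(C)=1$ and $\|\delta\|_{2q}\geq\eta_q/2$. For this pair, the Paley--Zygmund inequality and (\ref{up2}) imply
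\[
\Prob\left(|\delta|\geq\tfrac12\|\delta\|_{2q}\right)\geq\frac{9}{16}\left(\frac{\|\delta\|_{2q}}{\|\delta\|_{4q}}\right)^{4q}\geq e^{-Kq}\,,
\]
which is (b). Part (c) is Lemma~\ref{Lev}(b) for $V=\cS_\CC$.
$\Box$

\medskip
Theorem~\ref{Main} does not involve operator norms. If these are under control, the range of Gaussian behavior can be longer. For semisimple $G$, let $|\xi|^2:=-{\tt tr}(({\rm ad}\,\xi)^2)$ be the Killing norm on its Lie algebra, and set
\[
b:=\max_{|\xi|=1}\tau_n(\xi^T\xi)\,.
\]
The next proof uses the second order method of \cite{AW}. The lemmas above serve to identify its variance term.

\begin{Theorem}[bounds in terms of operator norms]${}$\\ \label{Op}
Let $G$ be connected and semisimple, with simple factors of rank at least $r$. For all $p\geq2$,
\begin{equation}\label{Bern}
\|\delta\|_p\leq K\left(\sqrt{p/d}\;s(A^TA)s(C)+p\,b\,\|C\|\|AA^T\|\right).
\end{equation}
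If $G$ is also irreducible, then (\ref{old}) holds with probability at least
\[
1-3\exp\left(-\kappa\,\frac mn\,\Lambda\,\epsilon^2\right),\qquad\Lambda:=\max\{r,\min(d,1/b)\}\,.
\]
\end{Theorem}

\noindent
Proof: The Killing metric has Ricci curvature $1/4$. It therefore satisfies a logarithmic Sobolev inequality with a universal constant \cite{BE}, and by \cite{AS} every Lipschitz function $f$ on $G$ satisfies
\begin{equation}\label{ASi}
\|f-\Exp f\|_p\leq K\sqrt p\,\|\nabla f\|_p\qquad(p\geq2)\,.
\end{equation}
The second derivative of $\delta$ along left invariant unit vector fields $\xi,\zeta$ is $\tau_n([U^TBU,\xi][\zeta,C])$, whose modulus is at most $4b\|B\|\|C\|$. This number is thus a Lipschitz constant for $|\nabla\delta|$. Applying (\ref{ASi}) to $\delta$ and then to $|\nabla\delta|$ yields
\[
\|\delta\|_p\leq K\sqrt p\,\|\nabla\delta\|_2+Kpb\|B\|\|C\|\,.
\]
The matrix coefficients of $V_\lambda$ are eigenfunctions of the Laplacian with eigenvalue $c_\lambda=\langle\lambda,\lambda+2\varrho\rangle$, where $2\varrho$ is the sum of the positive roots. Decomposing as in (F1) and using (F3), we get
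\[
\|\nabla\delta\|_2\leq s(B)s(C)\max_{V_\lambda\subset\cS_\CC}\left(c_\lambda/\dim V_\lambda\right)^{1/2}.
\]
Inequality (\ref{Bern}) is trivial for $d\leq248^2$. By Lemma~\ref{Small}(b), it therefore suffices to prove $c_\lambda/D\leq K/d$, where $D:=\dim V_\lambda$, under the assumption $\dim V_{\lambda_0}\leq64$. Only finitely many irreducible representations of semisimple Lie algebras have such a dimension, up to factors acting trivially. Hence $c_{\lambda_0}\leq K$.

Define $J$ and $\ell_j$ as before, and let $D_j:=\dim V_{\lambda_j}$ for $j\in J$. In the coordinates $e_i$, the inner product on the weights of $H_j$ is the Euclidean one (on the quotient, for $SU(N)$) times a factor of at most $K/r_j$. The coordinates of $\varrho$ have modulus at most $r_j$. Thus $c_{\lambda_j}\leq K\ell_j^2$.

Some fundamental weight occurs in $\lambda_j$ with a coefficient $a\geq\ell_j/r_j^2$. Taking in (\ref{Weyl}) three coroots of heights $1,2,3$ that contain the corresponding simple coroot, we find $D_j\geq a^3/6$. So $\ell_j^2\leq Kr_j^4D_j^{2/3}$. If $\ell_j\geq24$, Lemma~\ref{Lev}(a) with $p=2$ gives $D_j\geq\kappa r_j^{24}$, and hence $\ell_j^2\leq KD_j/r_j^4$. Moreover, $d\leq Kr_j^4$ by (\ref{four}) with $q=1$. Summing over the factors, we obtain
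\[
c_\lambda\leq K(1+|J|)+\frac Kd\sum_{j\in J}D_j\,.
\]
Since $D_j\geq r_j\geq2$, we have $\sum_jD_j\leq D$. We also have $D\geq d$, and for $|J|\geq4$ even $D\geq2^{|J|-4}\min_jr_j^4\geq\kappa2^{|J|}d$. Thus $c_\lambda/D\leq K/d$, which proves (\ref{Bern}).

For the second statement we may assume $\epsilon\leq1$, because both terms on the left of (\ref{old}) lie in $[0,\|C\|\|AA^T\|]$. We use (\ref{irr}) and $s(B)\leq\sqrt{m/n}\,\|B\|$. Theorem~\ref{Main}(c) gives the claim with $r$ in place of $\Lambda$. Markov's inequality and (\ref{Bern}) with $p=\kappa\frac mn\min(d,1/b)\epsilon^2$ give the failure probability $3e^{-p/2}$, a bound that is trivial for $p<2$.
$\Box$

\medskip
For $SO(n)$ with $n\geq3$, we have $d=(n-1)(n+2)/2$ and $1/b=n(n-2)$. The law of $UCU^T$ is the same as for $O(n)$. In this case Theorem~\ref{Op} returns (\ref{old}) with the exponent $\kappa mn\epsilon^2$ of \cite{JHPW}.

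For the variance, connectedness is not needed. For irreducible groups, the worst case is moreover attained by well-conditioned matrices, up to a constant. The fourth moment estimate that shows this is borrowed from proofs of the non-commutative Khintchine inequality, see \cite{HM}.

\begin{Theorem}[variance for every compact group]${}$\\ \label{Var}
For every closed $G$,
\[
\frac1{4d}\leq\sup_{A,C}\frac{\Exp\,\delta^2}{s(A^TA)^2s(C)^2}\leq\frac1d\,.
\]
If $G$ is irreducible, there is a symmetric matrix $T$ with $\|T\|\leq1$ and $s(T)^2\geq1/3$ such that $A^TA=C=2\I+T$ gives $\Exp\,\delta^2\geq1/(18d)$.
\end{Theorem}

\noindent
Proof: By (F1) and (F3), $M_2(\cS_\CC)^2=1/d$. The first claim follows by taking real and imaginary parts as in Theorem~\ref{Main}.

Now let $G$ be irreducible. There is an invariant subspace ${\cal E}\subset\cS$ of dimension $1\leq D\leq2d$. Let $B_1,\dots,B_D$ be an orthonormal basis of ${\cal E}$. The matrix $\sum_iB_i^2$ commutes with $G$ and therefore equals $D\,\I$. Consider $P:=D^{-1/2}\sum_i\pm B_i$ with independent random signs. Then $\tau_n(P^2)=1$, and the inequality $\tau_n(B_iB_jB_iB_j)\leq\tau_n(B_i^2B_j^2)$ gives
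\[
\Exp\,\tau_n(P^4)\leq\frac3{D^2}\sum_{i,j}\tau_n(B_i^2B_j^2)=3\,.
\]
Fix signs with $\tau_n(P^4)\leq3$ and put $T:={\rm sign}(P)$. By H\"older's inequality, $\langle T,P\rangle=\tau_n(|P|)\geq3^{-1/2}$. Write $T_0=w+w'$ with $w\in{\cal E}$ and $w'\perp{\cal E}$, so that $s(T)^2\geq\langle w,w\rangle\geq1/3$. We have $\delta=\langle T_0,gT_0\rangle$. Therefore $\Exp\,\delta^2$ is the squared norm of the projection of $T_0\otimes T_0$ onto the invariant tensors. Testing against the invariant unit tensor $D^{-1/2}\sum_iB_i\otimes B_i$ gives
\[
\Exp\,\delta^2\geq\frac{\langle w,w\rangle^2}{D}\geq\frac1{18d}\,.
\]
$\Box$

\section{Inference algorithm and examples}
\label{Ex}

The algorithm of \cite{JHS} evaluates
\[
\Delta(C,A):=\log\tau_m(ACA^T)-\log\tau_n(C)-\log\tau_m(AA^T)
\]
for both hypothetical directions and selects the one with the smaller modulus. We consider it with exact covariance matrices and zero tolerance, and count a tie as a failure. The model is $Y=AX$ with $A$ invertible and $C_{XX}=UCU^T$. The anisotropy of the mechanism is measured by
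\[
\gamma:=\log\left(\tau_n(B)\tau_n(B^{-1})\right)\geq0\,.
\]
We call the algorithm {\it consistent} for a sequence of groups if its failure probability tends to zero whenever the spectra of $B$ and $C$ stay in a compact subinterval of $(0,\infty)$ and $\gamma$ stays bounded away from zero.

\begin{Theorem}[groups for which the trace method is consistent]${}$\\ \label{Cons}
Let $G$ be irreducible, let $B$ and $C$ be non-scalar, and put
\[
\epsilon:=(1-e^{-\gamma/2})\,\frac{\tau_n(B)\tau_n(C)}{s(B)s(C)}\,.
\]
The algorithm fails with probability at most $1/(d\epsilon^2)$. If $G$ is connected, it fails with probability at most $(K/\epsilon)^{2q}/d_q$ for every $q$. It is consistent for a sequence of irreducible groups if and only if $d\to\infty$.
\end{Theorem}

\noindent
Proof: As observed in \cite{JHS}, the definition of $\Delta$ gives
\[
\Delta(C_{XX},A)+\Delta(C_{YY},A^{-1})=-\gamma\,.
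\]
Since $\gamma>0$, the algorithm fails exactly if $\Delta(C_{XX},A)\leq-\gamma/2$, that is, if
\begin{equation}\label{fail}
\delta(U)\leq-(1-e^{-\gamma/2})\,\tau_n(B)\tau_n(C)\,.
\end{equation}
The two bounds follow from Theorems~\ref{Var} and~\ref{Main} by Markov's inequality. The first one shows that $d\to\infty$ implies consistency.

Conversely, let $d\leq d_*$ along a subsequence and put $a:=1/(72d_*)$. With $T$ from Theorem~\ref{Var}, the function $\phi:=\langle T_0,UT_0U^T\rangle$ satisfies $|\phi|\leq1$, $\Exp\phi=0$ and $\Exp\phi^2\geq4a$. Its negative part has mean at least $2a$, so $\Prob(\phi\leq-a)\geq a$. Choose
\[
B:=\I+\theta T_0\,,\qquad C:=\I+T_0/4\,,\qquad\theta:=a/4\,.
\]
Both matrices have normalized trace $1$ and spectrum in $[1/2,3/2]$. We have
\[
e^\gamma=1+\theta^2\tau_n(T_0^2B^{-1})\in[1+2\theta^2/9,\,1+2\theta^2]\,.
\]
Thus $\gamma$ is bounded away from zero, and $1-e^{-\gamma/2}\leq\theta^2$. Since $\delta=\theta\phi/4$, the event $\phi\leq-a$ implies (\ref{fail}).
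$\Box$

\medskip
We now evaluate $\eta_q$. If $G$ is connected with a simple Lie algebra of rank $r\geq9$, let $k$ be the least degree of a constituent of $\cS_\CC$. Lemma~\ref{Small}(a) shows $k\in\{1,2,3,4\}$. By (\ref{dim}), (F4) and Lemma~\ref{Lev}(a),
\[
\eta_q\asymp\min(1,q/r)^{k/2}\,.
\]
Among all representations of such a group, there are thus at most four types of worst-case tails, with exponents of order $r\epsilon^{2/k}$. In the following examples, $N$ is large and $q\leq N$.

\begin{enumerate}
\item {\it Spherical harmonics.} Let $N$ be even, and let $SO(N)$ act on the harmonics of degree $L\geq1$. The element $-\I$ acts trivially on $\cS$, which excludes $k=1$. Compressing the multiplication by a traceless quadratic form to the harmonics gives an equivariant map into $\cS$. It is non-zero, since the weight $|x_1+ix_2|^{2L}$ increases the mean of $x_1^2+x_2^2$ on the sphere. Hence $k=2$ and $\eta_q\asymp q/N$, uniformly in $L$.

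\item {\it Arrays with separately rotated axes.} Let $G=SO(N_1)\otimes\dots\otimes SO(N_t)$ and $N=\min_jN_j$. Every constituent of $\cS_\CC$ has degree $2$ for some factor, and the traceless symmetric matrices of the smallest factor occur. By (F2), (F4), Lemma~\ref{Lev}(a) and (\ref{dim}), $\eta_q\asymp q/N$, uniformly in $t$.

\item {\it Antisymmetric tensors.} Let $SU(N)$ act on $\bigwedge^j\CC^N$, viewed as a real space, with $N=2j+1$ and $j$ even. The wedge product is symmetric and takes values in the dual of $\CC^N$. Hence $k=1$ and $\eta_q\asymp\sqrt{q/N}$. The exponent $r\epsilon^2$ in Theorem~\ref{Main}(c) is therefore optimal, even among irreducible groups.

\item {\it Spinors.} If $8$ divides $N$, a half-spin representation of $Spin(N)$ is real, and $\cS$ is spanned by the products of $4,8,12,\dots$ distinct Clifford generators. Hence $k=4$ and $\eta_q\asymp(q/N)^2$.
\end{enumerate}

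Theorem~\ref{Var} covers the two finite groups suggested in \cite{JHS}. For the permutations of $n\geq5$ coordinates we have $d=n-1$, so the trace concentrates around its group average. For cyclic translations we have $d=1$, so there is no concentration that is uniform in $A$ and $C$.

\section{Outlook: non-linear mechanisms}
\label{Gen}

The postulate in \cite{JHS} allows arbitrary conditionals $P(Y|X)$ and asks whether a statistic of the output is typical among those obtained from transformed inputs. Lemma~\ref{Lev} applies in this setting whenever the statistic is an expectation.

Let a compact connected semisimple group, with simple factors of rank at least $r$, act linearly on the values of $X$ and preserve a Radon measure $\mu$. Suppose that the cause has the density $x\mapsto\rho(g^{-1}x)$ with respect to $\mu$, where $g$ is Haar distributed. For a function $\psi$ of the effect, put $\varphi(x):=\Exp(\psi(Y)|X=x)$. Given $g$, the expectation of $\psi(Y)$ is
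\[
\int\varphi(x)\rho(g^{-1}x)\,d\mu(x)\,.
\]
If $\varphi,\rho\in L^2(\mu)$, this is a matrix coefficient. We apply Lemma~\ref{Lev}(b) to the orthogonal complement of the invariant functions. It shows that the statistic differs from its group average by at most $\epsilon\|\varphi\|_{L^2(\mu)}\|\rho\|_{L^2(\mu)}$, with probability at least $1-3\exp(-r\epsilon^2/450)$. The mechanism need not be linear or even continuous. This justifies the postulate in the causal direction when the two norms are moderate. We have not shown that the backward direction violates it in this generality.

\section{Discussion}

The accuracy of the trace condition depends on the smallest representations through which the symmetry group acts on covariance matrices. It can be high for a group of far smaller dimension than $O(n)$, and it can be poor for an irreducible group in arbitrarily high dimension. For $O(n)$ itself our bounds have the known order. The improvement over \cite{JHS,JHPW} lies in dropping full rotation invariance and finding the optimal bound for every connected group.

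Two questions remain open. For disconnected groups we have determined only the variance. The exponential bounds carry over when the identity component is irreducible, by (F2), but they fail in general. For instance, signed permutations have $d=n-1$, and $B=C=\I+e_1e_1^T$ gives $\delta=s(B)s(C)$ with probability $1/n$. Furthermore, Theorem~\ref{Main} is sharp relative to the spreads $s(B)$ and $s(C)$. Relative to operator norms, we have proved a matching lower bound only for the variance, and only for irreducible groups and $m=n$.

\begin{thebibliography}{99}

\bibitem{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. {\it Probab. Theory Related Fields} 162, 2015.

\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. {\it Math. Res. Lett.} 1, 1994.

\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. {\it S\'eminaire de Probabilit\'es XIX}, 1985.

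\bibitem{BSSJ} M.~Besserve, N.~Shajarisales, B.~Sch\"olkopf, and D.~Janzing. Group invariance principles for causal generative models. {\it AISTATS}, 2018.

\bibitem{BtD} T.~Br\"ocker and T.~tom Dieck. {\it Representations of Compact Lie Groups}. Springer, 1985.

\bibitem{EKLM} D.~Ellis, G.~Kindler, N.~Lifshitz, and D.~Minzer. Product mixing in compact Lie groups. {\it STOC}, 2024.

\bibitem{GS} F.~G\"otze and H.~Sambale. Higher order concentration on Stiefel and Grassmann manifolds. {\it Electron. J. Probab.} 28, 2023.

\bibitem{Gowers} W.~T.~Gowers. Quasirandom groups. {\it Combin. Probab. Comput.} 17, 2008.

\bibitem{GAE} D.~Gross, K.~Audenaert, and J.~Eisert. Evenly distributed unitaries: on the structure of unitary designs. {\it J. Math. Phys.} 48, 2007.

\bibitem{HM} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. {\it J. Funct. Anal.} 250, 2007.

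\bibitem{JHPW} A.~Jambulapati, H.~Hasson, Y.~Park, and Y.~Wang. Testing causality for high dimensional data. arXiv:2303.07774, 2023.

\bibitem{Janson} S.~Janson. {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JHS} D.~Janzing, P.~O.~Hoyer, and B.~Sch\"olkopf. Telling cause from effect based on high-dimensional observations. arXiv:0909.4386, 2009.

\bibitem{Low} R.~A.~Low. Large deviation bounds for $k$-designs. {\it Proc. R. Soc. A} 465, 2009.

\bibitem{MP} M.~B.~Marcus and G.~Pisier. {\it Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem{SJSB} N.~Shajarisales, D.~Janzing, B.~Sch\"olkopf, and M.~Besserve. Telling cause from effect in deterministic linear dynamical systems. {\it ICML}, 2015.

\bibitem{Sugita} A.~Sugita. Proof of the generalized Lieb--Wehrl conjecture for integer indices larger than one. {\it J. Phys. A} 35, 2002.

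\bibitem{ZJZ} J.~Zscheischler, D.~Janzing, and K.~Zhang. Testing whether linear equations are causal: a free probability theory approach. {\it UAI}, 2011. arXiv:1202.3779.

\end{thebibliography}

\end{document}
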